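# Limits of Discarding Estimators of Total Effects by using Path Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuroki and Cai (2004) gave d-separation conditions under which one estimator of a total effect is at least as accurate as another in every Gaussian linear model of a path diagram. This paper studies the complete selection problem: given a diagram and an explicit list of estimators, decide whether one of them can be discarded because it never has the strictly smallest asymptotic variance. We show that comparisons of pairs are not enough, and that the problem is complete for the universal theory of the reals. It is also NP-hard to distinguish an estimator that is never the best from one that can beat the whole list by an arbitrarily large factor. These lower bounds hold for fully observed tree diagrams, with lists drawn from any one of the back door criterion, the conditional instrumental variable method and the front door criterion.

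## 1 INTRODUCTION

A total effect can often be estimated in several ways. The back door criterion, the front door criterion (Pearl, 2000) and the conditional instrumental variable (IV) method (Brito and Pearl, 2002) each supply estimators, and each estimator needs different variables. Before measuring anything, an analyst would like to use the path diagram to shorten the list of candidates.

Kuroki and Cai (2004) gave three rules for this purpose. They compare two back door sets, two instruments, and a back door set with an instrument. Henckel, Perković and Maathuis (2022) and Henckel, Buttenschön and Maathuis (2024) extended such rules to many more pairs. Other work seeks a single best adjustment set (Henckel et al., 2022; Rotnitzky and Smucler, 2020; Runge, 2021), possibly among the sets of minimum cost (Smucler and Rotnitzky, 2022). Kim et al. (2026) proved that the existence of a best set is coNP-complete in nonparametric models with hidden variables. Rutsch, Magliacane and van der Pas (2025) gave graphical rules that shrink the search for the set of smallest mean squared error. As far as we know, the complexity of discarding all the useless members of a given list has not been determined.

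In this paper, we call an estimator *removable* from a list if, at every parameter value, some other member is at least as accurate. That member may depend on the parameter value. This is the distinction between dominance and potential optimality in decision analysis (Hazen, 1986). We obtain the following results for Gaussian linear models.

1. Arbitrarily many rivals may be needed to remove an estimator, so even a perfect rule for pairs is incomplete (Proposition 1).
2. The worst-case cost of discarding an estimator can be irrational, or doubly exponentially close to 1 (Proposition 2).
3. It is NP-hard to decide whether this cost is 1 or infinite (Proposition 3).
4. Removability is complete for ∀ℝ, the universal theory of the reals (Proposition 4).

All four hold on fully observed trees, for each of the three criteria, and also for one IV estimator against several back door estimators. The list is part of the input. Our lists omit an estimator that would beat all their members, as happens when the best variables are too costly or are not recorded together.

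The proof of Proposition 4 builds addition and two oppositely curved constraints out of variance comparisons. This general strategy is known in real complexity theory (Miltzow and Schmiermann, 2021). A related hardness result concerns implications among Gaussian conditional independences (see Boege, 2022).

## 2 REMOVABLE ESTIMATORS OF TOTAL EFFECTS

### 2.1 PATH DIAGRAM AND IDENTIFIABILITY CRITERIA

A path diagram is a directed acyclic graph $G$ in which each variable is a linear function of its parents plus an error. The path coefficients are nonzero, and the errors are independent and normal with positive variances. We write $\theta$ for these parameters and $\tau$ for the total effect of $X$ on $Y$. Conditional variances and correlations are written as $\sigma_{yy\cdot xs}$ and $\rho_{xz\cdot t}$. Deleting the arrows out of $X$ gives $G_{\underline X}$, and deleting those into $X$ gives $G_{\overline X}$. We call $G$ a tree if it is one when directions are ignored.

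We use the criteria in the form given by Kuroki and Cai (2004).

**DEFINITION 1**

1. A *back door set* $\boldsymbol S$ contains no descendant of $X$ and d-separates $X$ from $Y$ in $G_{\underline X}$.
2. $Z$ is a *conditional IV given* $\boldsymbol T$ if $\boldsymbol T$ contains no descendant of $X$ or $Y$, and d-separates $Z$ from $Y$, but not from $X$, in $G_{\underline X}$.
3. A *front door set* $\boldsymbol F$ d-separates $X$ from $Y$ in $G_{\overline X}$. In addition, each of its vertices is d-separated from $X$ by the empty set in $G_{\underline X}$, and from $Y$ by $X$ in $G_{\underline F}$. □

The corresponding estimators are the sample versions of $\beta_{yx\cdot s}$, $\sigma_{yz\cdot t}/\sigma_{xz\cdot t}$ and $\beta_{yf\cdot x}\beta_{fx}$, where $\beta$ denotes regression coefficients. Their asymptotic variances, multiplied by the sample size, are

$$v_B(\boldsymbol S)=\frac{\sigma_{yy\cdot xs}}{\sigma_{xx\cdot s}},\qquad v_I(Z,\boldsymbol T)=\frac{var(Y-\tau X\mid \boldsymbol T)}{\sigma_{xx\cdot t}\,\rho_{xz\cdot t}^2},\tag{1}$$

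$$v_F(\boldsymbol F)=\frac{\sigma_{yy\cdot x}}{\sigma_{xx}}+\Big(\frac1{\sigma_{xx\cdot f}}-\frac2{\sigma_{xx}}\Big)\sigma_{yy\cdot xf}.\tag{2}$$

Equation (1) is in Section 2.2 of Kuroki and Cai (2004). Equation (2) is the limit of the exact formula of Kuroki (2000), quoted in their Section 4, after substituting $\beta_{yf\cdot x}\Sigma_{ff\cdot x}\beta_{yf\cdot x}'=\sigma_{yy\cdot x}-\sigma_{yy\cdot xf}$.

### 2.2 REMOVABILITY

**DEFINITION 2**

Let $E_0,E_1,\dots,E_k$ be estimators of these types, with variances $v_0,\dots,v_k$. We call $E_1,\dots,E_k$ the *rivals*. The *cost of discarding* $E_0$ is

$$\Gamma=\sup_\theta\ \frac{\min_{i\ge1}v_i(\theta)}{\min_{i\ge0}v_i(\theta)}\ \in[1,\infty],$$

where $\theta$ ranges over the values at which every listed instrument has $\sigma_{xz\cdot t}\neq0$. If $\Gamma=1$, then $E_0$ is *removable*. □

The rules of Kuroki and Cai are sufficient conditions for $\Gamma=1$ when $k=1$.

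The class ∃ℝ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP, and ∀ℝ is the class of its complements. We use one theorem about it.

**THEOREM** (Mnëv, 1988; Shor, 1991; see Matoušek, 2014, Section 4)

The following problem is ∃ℝ-complete. Given an orientation, clockwise or counterclockwise, for every triple from $\{1,\dots,N\}$, decide whether some $N$ points in the plane have these orientations. □

## 3 BACK DOOR CRITERION AND CONDITIONAL IV METHOD

### 3.1 LEMMAS

A *block diagram* consists of $Z\to X\to Y$ and disjoint blocks of the two kinds in Fig. 1. Each block is attached by one arrow $U\to Y$, so the diagram is a tree.

```
      Y <- U -> A            Y <- U -> M -> A
           |                      |    |
           v                      v    v
           B                      C    B

        (a) fork              (b) double fork
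```
Fig. 1: The two kinds of block

By rescaling the block variables, we may assume that all path coefficients in the blocks and on the arrows $U\to Y$ equal 1. For a set $\boldsymbol S$ of block vertices, let $r(\boldsymbol S)=var(U\mid\boldsymbol S)$ in each block. Let $R(\boldsymbol S)$ be the sum of these numbers over all blocks.

Every such $\boldsymbol S$ is a back door set, and $Z$ is a conditional IV given $\boldsymbol S$. The blocks are independent of each other and of $(Z,X)$. Hence, with $\omega$ the error variance of $Y$,

$$v_B(\boldsymbol S)=\frac{\omega+R(\boldsymbol S)}{\sigma_{xx}},\qquad v_I(Z,\boldsymbol S)=\frac{\omega+R(\boldsymbol S)}{\sigma_{xx}\,\rho_{xz}^2}.\tag{3}$$

The *standard choice* is $\{A,B\}$ in a fork and $\{A,B,C\}$ in a double fork. Throughout, $\boldsymbol S_0$ makes the standard choice in every block. Given further sets $\boldsymbol S_1,\dots,\boldsymbol S_k$, let $E_i$ use $\boldsymbol S_i$ in one of three settings:

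- **(B)** all $E_i$ are back door estimators;
- **(I)** all $E_i$ are conditional IV estimators with instrument $Z$;
- **(IB)** $E_0$ is a conditional IV estimator and the rivals are back door estimators.

**LEMMA 1**

Let $\gamma=\sup_\theta\min_{i\ge1}R(\boldsymbol S_i)/R(\boldsymbol S_0)$. In each setting, $\Gamma=\max\{1,\gamma\}$. □

**PROOF**

By (3),

$$\frac{\min_{i\ge1}v_i}{v_0}=c\,\frac{\omega+\min_{i\ge1}R(\boldsymbol S_i)}{\omega+R(\boldsymbol S_0)},$$

where $c=1$ in (B) and (I), and $c=\rho_{xz}^2$ in (IB). This is at most $\max\{1,\gamma\}$. For the reverse bound, fix the blocks and let $\omega\to0$ and $\rho_{xz}^2\to1$. Q.E.D.

In any block, let $\ell$ be the value of $r$ at the standard choice. Choosing $\{U\}$ instead lowers $R$ by $\ell$, so we call $\ell$ the *saving* of the block.

In a fork, let $p_0,p_a,p_b$ be the reciprocals of the error variances of $U,A,B$. Then

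$$\frac1\ell=p_0+p_a+p_b,\qquad \frac1{r(\{A\})}=p_0+p_a,\qquad\frac1{r(\{B\})}=p_0+p_b.\tag{4}$$

The *penalties* of the fork are $g=r(\{A\})-\ell$ and $h=r(\{B\})-\ell$.

**LEMMA 2**

(a) The attainable triples $(\ell,g,h)$ of a fork are exactly the positive triples with $gh<\ell^2$.

(b) If $\boldsymbol S$ chooses $\{A\}$ or $\{B\}$ in some fork, then $\sup_\theta R(\boldsymbol S)/R(\boldsymbol S_0)=\infty$. □

**PROOF**

Solving (4) gives

$$p_a=\frac1\ell-\frac1{\ell+h},\qquad p_b=\frac1\ell-\frac1{\ell+g},\qquad p_0=\frac{\ell^2-gh}{\ell(\ell+g)(\ell+h)}.$$

This proves (a). For (b), suppose that $\boldsymbol S$ chooses $\{A\}$. Give that fork $(\ell,g,h)=(\delta,1,\delta^2/2)$, and shrink the variances in the other blocks until $R(\boldsymbol S_0)\le2\delta$. Then $R(\boldsymbol S)\ge1$, and $\delta>0$ is arbitrary. Q.E.D.

In a double fork, let $1/p_0,\,1/p_c,\,m,\,a,\,b$ be the error variances of $U,C,M,A,B$, and put $s=ab/(a+b)$. Let $r_1,r_2,r_3,r_4$ be the values of $r$ at $\{A,C\},\{B,C\},\{M\},\{C\}$. Adding the precisions of conditionally independent measurements gives

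$$\begin{gathered}\frac1\ell=p_0+p_c+\frac1{m+s},\qquad\frac1{r_1}=p_0+p_c+\frac1{m+a},\qquad\frac1{r_2}=p_0+p_c+\frac1{m+b},\\ \frac1{r_3}=p_0+\frac1m,\qquad\frac1{r_4}=p_0+p_c.\end{gathered}\tag{5}$$

The *penalties* of the double fork are the four numbers $r_i-\ell$. They need not all be positive.

**LEMMA 3**

(a) Suppose that $r_1,r_2\ge\mu>0$ and $r_3\ge\lambda>0$. Then $u=1/\mu-p_0-p_c$ is positive, and

$$\frac1\ell\le\varphi(u):=\frac1\mu-u+\frac{2u}{1+\lambda u}.$$

(b) Let $0<\zeta<\mu$, $\lambda<2\mu$ and $10\mu<7\lambda$. The five inequalities

$$r_1-\ell,\ r_2-\ell>\mu-\zeta,\qquad r_3-\ell,\ r_4-\ell>\lambda-\zeta,\qquad \zeta>\ell\tag{6}$$

hold for some parameter value if and only if $\zeta(3\lambda-2\mu)>\lambda^2$. □

**PROOF**

(a) By (5), $u>0$, $m+\min(a,b)\ge1/u$ and $m\ge\lambda$. Since $s\ge\min(a,b)/2$,

$$m+s\ge\frac{m+(m+\min(a,b))}2\ge\frac{\lambda+1/u}2.$$

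Substitute this in the formula for $1/\ell$.

(b) Suppose that (6) holds. Multiply all variances in the block by $\zeta/\ell>1$. Since $\mu-\zeta$ and $\lambda-\zeta$ are positive, the new values satisfy

$$\ell=\zeta,\qquad r_1,r_2>\mu,\qquad r_3,r_4>\lambda.$$

From $r_4>\lambda$ we get $u>u_0:=1/\mu-1/\lambda$. The derivative $\varphi'(u)=2/(1+\lambda u)^2-1$ is negative for $\lambda u>\sqrt2-1$, and $\lambda u_0>3/7>\sqrt2-1$. Therefore

$$\frac1\zeta\le\varphi(u)<\varphi(u_0)=\frac{3\lambda-2\mu}{\lambda^2}.$$

Conversely, suppose that $\zeta(3\lambda-2\mu)>\lambda^2$. Take $m=\lambda$, $p_c=1/\lambda$, and $a=b$ with $m+a=\lambda\mu/(\lambda-\mu)$. Here $a>0$ because $\mu<\lambda<2\mu$. As $p_0\to0$,

$$r_1,r_2\to\mu,\qquad r_3,r_4\to\lambda,\qquad \ell\to\frac{\lambda^2}{3\lambda-2\mu}<\zeta.$$

Thus (6) holds for small $p_0$. Q.E.D.

The next lemma turns inequalities among these quantities into a list of rivals.

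**DEFINITION 3**

A *system* consists of finitely many blocks, positive real unknowns, and inequalities $P>Q$. Here $P$ is a sum of unknowns and penalties, and $Q$ is a sum of unknowns and savings. An unknown may be repeated, and each repetition counts as a term. Each block contributes at most one term to each inequality. A *solution* assigns values to the unknowns and to the parameters of the blocks. □

**LEMMA 4**

From a system, one can construct in polynomial time a block diagram and sets $\boldsymbol S_1,\dots,\boldsymbol S_k$ such that $\gamma>1$ if and only if the system has a solution. The numbers of blocks and sets are linear in the size of the system. □

**PROOF**

First suppose that there are no unknowns. For each inequality $P>Q$, form a set $\boldsymbol S$ as follows. In a block that contributes a term, make the choice that produces this penalty or saving. In every other block, make the standard choice. Then $R(\boldsymbol S)-R(\boldsymbol S_0)=P-Q$, which proves this case.

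To eliminate unknowns, define a *register* to be two new forks, $(\ell,g,h)$ and $(\ell',g',h')$, with the inequalities

$$h>\ell',\qquad g'>\ell,\qquad h'>\ell.$$

By Lemma 2, $\ell'^2>g'h'>\ell^2$. Hence $h>\ell$, and $g<\ell^2/h<\ell$. Conversely, for $c>3\delta>0$ the register can be *set to* $c$ by the attainable triples

$$(\ell,g,h)=(c,\ c-3\delta,\ c+3\delta),\qquad(\ell',g',h')=(c+2\delta,\ c+\delta,\ c+\delta).$$

Give each unknown $x$ a register, with penalty $g_x$ and saving $\ell_x$. Give each occurrence of $x$ a further register, with penalty $g$ and saving $\ell$.

- For an occurrence on a left side, add $g_x>\ell$ and replace the occurrence by $g$.
- For an occurrence on a right side, add $g>\ell_x$ and replace the occurrence by $\ell$.

The result is a system without unknowns. Given a solution of it, put $x=\ell_x$. A left occurrence was replaced by $g<\ell<g_x<x$, and a right occurrence by $\ell>g>x$. So the original inequalities hold.

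Conversely, take a solution of the original system. Set the register of $x$ to $x$, those of its left occurrences to $x-4\delta$, and those of its right occurrences to $x+4\delta$. The added inequalities hold, and each replacement differs from $x$ by at most $7\delta$. Since the original inequalities are strict, they survive for small $\delta$. Q.E.D.

**LEMMA 5**

Let $w$ and $t$ be unknowns, and let $x$ be an unknown or a sum of two unknowns.

(a) A fork with $g>w$, $h>t$ and $x>\ell$ exists if and only if $wt<x^2$.

(b) Put $\lambda=30x$, $\mu=45x-25t$ and $\zeta=18w$. Consider a double fork with (6) and the inequalities $\mu>\zeta$, $2\mu>\lambda$ and $7\lambda>10\mu$. These have the form required in Definition 3, and they imply $wt>x^2$. They can be satisfied whenever $wt>x^2$ and both $x/t$ and $w/t$ lie in $[0.99,1.01]$. □

**PROOF**

Part (a) follows from Lemma 2(a). For (b), move the negative multiples of unknowns to the other side of each inequality. For example, the first inequality of (6) becomes $(r_1-\ell)+18w+25t>45x$.

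The last three inequalities read $45x>25t+18w$, $60x>50t$ and $250t>240x$, and they hold in the stated range. Finally, $\zeta(3\lambda-2\mu)=900wt$ and $\lambda^2=900x^2$, so Lemma 3(b) applies. Q.E.D.

### 3.2 COMPARISON WITH SEVERAL RIVALS

Propositions 1 to 4 hold in each of the settings (B), (I) and (IB).

**PROPOSITION 1**

For every $k\ge2$, there is a block diagram with $2k$ rivals such that $E_0$ is removable, but is no longer removable when any one rival is deleted. Against each single rival, $\Gamma=\infty$. □

**PROOF**

Take $k$ forks and the rivals given by

$$g_j>\ell_{j+1},\qquad h_j>\ell_{j+1}\qquad(j\text{ modulo }k).$$

A solution would satisfy $\ell_j^2>g_jh_j>\ell_{j+1}^2$ for all $j$, which is impossible. So $E_0$ is removable.

By symmetry, it suffices to consider deleting $h_k>\ell_1$. A solution is then given by $\ell_j=k+1-j$ for all $j$, $g_j=h_j=\ell_j-1/2$ for $j<k$, $g_k=k+1$ and $h_k=1/(k+2)$. The last claim follows from Lemma 2(b). Q.E.D.

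Finite costs other than 1 also occur.

**PROPOSITION 2**

(a) There is a diagram with eight vertices and three rivals for which $\Gamma=4-2\sqrt2$.

(b) For every $k\ge1$, there is a diagram with $O(k)$ vertices and rivals for which $1<\Gamma\le1+2^{-2^k}$. □

**PROOF**

(a) Take one double fork and the rivals $\{A,C\}$, $\{B,C\}$ and $\{M\}$. Scale the block so that $\min(r_1,r_2,r_3)=1$. Lemma 3(a) with $\lambda=\mu=1$ gives

$$1/\ell\le\max_{u>0}\varphi(u)=\varphi(\sqrt2-1)=4-2\sqrt2.$$

The bound is approached with $m=1$, $a=b=\sqrt2$, $p_c=2-\sqrt2$ and $p_0\to0$.

(b) Use Lemma 5(a) and Lemma 4 to encode the solvable conditions

$$t>2d_0,\qquad d_{j+1}t<d_j^2\quad(0\le j<k),\qquad d_k>d_{k+1}.$$

Then $\gamma>1$. Consider any parameter value at which $\boldsymbol S_0$ beats all rivals, and read the unknowns from their registers. We have $d_k<2^{-2^k}t$. Also $t\le R(\boldsymbol S_0)$, because $t$ is the saving of a block. The rival $\boldsymbol S$ that encodes $d_k>d_{k+1}$ has

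$$R(\boldsymbol S)-R(\boldsymbol S_0)<d_k<2^{-2^k}R(\boldsymbol S_0).$$

Q.E.D.

### 3.3 LOWER BOUNDS

**PROPOSITION 3**

It is NP-hard to distinguish $\Gamma=1$ from $\Gamma=\infty$. This holds for block diagrams made of forks, and for lists in which $\Gamma=\infty$ against each single rival. □

**PROOF**

Take a 3-CNF formula in $N$ variables, with three distinct variables in each clause. Use two groups of $N$ forks. In each group, the choices $\{A\}$ and $\{B\}$ in fork $j$ stand for the two literals of variable $j$.

For each clause and each group, form one rival. It chooses the three literals of the clause in that group, and it chooses $\{U\}$ in all other forks of both groups. Its value of $R$ is the sum of $r$ over these three literals. Lemma 2(b) gives the claim about single rivals.

Suppose that the formula has a satisfying assignment. In every fork, take $p_0=1/2$. Give error precision $1/2$ to the vertex of the true literal, and $1/\delta$ to that of the false literal. Each true literal has $r=1$, so each rival has $R\ge1$. On the other hand, $R(\boldsymbol S_0)<2N\delta$. Hence $\gamma=\infty$.

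Suppose that the formula is unsatisfiable, and fix any parameter value. In one of the groups, $\sum_j\ell_j\le R(\boldsymbol S_0)/2$. By Lemma 2(a), $\min(g_j,h_j)<\ell_j$, so every fork of this group has a literal with $r<2\ell_j$. Declare one such literal false in each fork. Some clause then has three false literals, and its rival has

$$R<2\sum_j\ell_j\le R(\boldsymbol S_0).$$

Hence $\gamma\le1$. Q.E.D.

**PROPOSITION 4**

Given a path diagram and an explicit list of back door, conditional IV and front door estimators, deciding whether $E_0$ is removable is ∀ℝ-complete. It remains so for block diagrams in each of the three settings, even if

1. every rival differs from $\boldsymbol S_0$ in a bounded number of vertices, and
2. $\Gamma=\infty$ against each single rival. □

**PROOF**

*Membership.* $E_0$ is not removable exactly when some $\theta$ gives $v_0<v_i$ for all $i\ge1$. Let $\Lambda$ be the matrix of path coefficients and $\Omega$ the diagonal matrix of error variances. Introduce unknowns for $\theta$, for $(I-\Lambda)^{-1}$, for $\Sigma=(I-\Lambda)^{-1}\Omega(I-\Lambda')^{-1}$, and for the inverses of the submatrices of $\Sigma$ needed in (1) and (2). After clearing positive denominators, the condition is an existential formula of polynomial size.

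*Hardness.* Take an instance of the problem in Section 2.2. Order each triple $(i,j,k)$ so that its prescribed orientation is counterclockwise. Points $(\xi_i,\eta_i)$ realize the instance exactly when, for all these triples,

$$D_{ijk}=\xi_i\eta_j+\xi_j\eta_k+\xi_k\eta_i-\xi_j\eta_i-\xi_k\eta_j-\xi_i\eta_k>0.$$

With $x_{ij}=\xi_i+\eta_j$, expansion gives

$$2D_{ijk}=x_{ij}^2+x_{jk}^2+x_{ki}^2-x_{ji}^2-x_{kj}^2-x_{ik}^2.\tag{7}$$

Form a system with unknowns $t$, $\xi_i$, $\eta_i$, and $w_{ij}^-,w_{ij}^+$ for $i\ne j$. For each $i\neq j$, use the two parts of Lemma 5 to impose

$$w_{ij}^-\,t<x_{ij}^2<w_{ij}^+\,t.\tag{8}$$

For each ordered triple, add

$$w_{ij}^-+w_{jk}^-+w_{ki}^->w_{ji}^++w_{kj}^++w_{ik}^+.\tag{9}$$

In any solution, (7), (8) and (9) give $D_{ijk}>0$, so the instance is realizable.

Conversely, take a realization. Shrinking and translating it preserves orientations, so we may assume that all points are close enough to $(1/2,1/2)$ that $|x_{ij}-1|<0.001$. Put $t=1$ and $w_{ij}^\pm=x_{ij}^2\pm\delta$. For small $\delta>0$, both (8) and (9) hold, and the values lie in the range required by Lemma 5(b). So the system has a solution.

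The system has size $O(N^3)$. By Lemmas 1 and 4, the resulting $E_0$ is removable exactly when the instance is not realizable.

Every inequality has a bounded number of terms, which gives property 1. After the unknowns are eliminated, every left side contains a penalty of a fork. Lemma 2(b) then gives property 2. Q.E.D.

These results restrict any extension of the rules of Kuroki and Cai. Suppose that a set of graphical rules proved every true statement of removability, and no false one, by derivations of polynomial length that can be checked in polynomial time. Then NP = coNP, by Proposition 3.

Alternatively, suppose that non-removability always had a polynomial-size certificate checkable in polynomial time, as an open path certifies the failure of d-separation. Then ∃ℝ = NP, by Proposition 4.

## 4 FRONT DOOR CRITERION

Kuroki and Cai (2004) remarked that the graph does not in general rank the front door criterion against the other two. Gupta, Lipton and Childers (2021) described parameter regimes that favor the front door or the back door estimator. A comparison of three estimators can nevertheless be decided by the graph.

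Consider $X\to L\to Y\leftarrow W$. The back door sets are $\emptyset$ and $\{W\}$, and the front door sets are $\{L\}$ and $\{L,W\}$. Let $\omega$ be the error variance of $Y$, let $w$ be the variance that $W$ contributes to $Y$, and put $\kappa=1/\sigma_{xx\cdot l}-2/\sigma_{xx}$. By (1) and (2),

$$\begin{aligned}v_F(\{L,W\})&=v_B(\emptyset)+\kappa\omega,\\ v_F(\{L\})&=v_B(\emptyset)+\kappa(\omega+w),\\ v_B(\{W\})&=v_B(\emptyset)-w/\sigma_{xx}.\end{aligned}$$

Thus $v_F(\{L,W\})$ always lies between $v_B(\emptyset)$ and $v_F(\{L\})$, and this estimator is removable. Yet no single rival removes it. It beats $\{L\}$ when $\kappa>0$, and it beats both back door sets when $\kappa<0$ and $w$ is small.

The results of Section 3 also extend to this criterion.

**PROPOSITION 5**

Propositions 1, 2(b), 3 and 4 hold for lists of front door estimators, with block diagrams replaced by suitable fully observed trees. The value $\Gamma=4-2\sqrt2$ also occurs for such a list with three rivals. □

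**PROOF**

Start from $X\to L\to Y$ and attach the following blocks to $X$. All their coefficients can again be scaled to 1.

A *dual fork* has arrows $X\to N$, $W_A\to N$ and $W_B\to N$. The error variances of $N,W_A,W_B$ are $p_0,p_a,p_b$.

A *dual double fork* has arrows $X\to N$, $W_C\to N$, $N\to N_1$, $N\to N_2$, $W_A\to N_2$ and $W_B\to N_2$. The error variances of $N,W_C,N_1,N_2,W_A,W_B$ are $p_0,\,p_c,\,1/m,\,\nu,\,w_a,\,w_b$. Put

$$a=\frac1{\nu+w_a},\qquad b=\frac1{\nu+w_b},\qquad s=\frac1{\nu+w_a+w_b}.$$

Translate the choices as in Table 1.

Table 1: Corresponding choices

| Fork | Dual fork | Double fork | Dual double fork |
|---|---|---|---|
| $\{A,B\}$ | $\{N\}$ | $\{A,B,C\}$ | $\{N_1,N_2\}$ |
| $\{A\}$ | $\{N,W_B\}$ | $\{A,C\}$ | $\{N_1,N_2,W_B\}$ |
| $\{B\}$ | $\{N,W_A\}$ | $\{B,C\}$ | $\{N_1,N_2,W_A\}$ |
| $\{U\}$ | $\emptyset$ | $\{M\}$ | $\{N_1,W_C\}$ |
| | | $\{C\}$ | $\{N\}$ |
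| | | $\{U\}$ | $\emptyset$ |

Each nonempty choice carries the same information about $X$ as one measurement of $X$ with independent normal noise. Let $r$ be the precision of that noise, with $r=0$ for $\emptyset$. Adding variances along chains and precisions across branches gives exactly (4) and (5).

The only change is the formula for $s$. We still have $s\ge\min(a,b)/2$, and $s\to ab/(a+b)$ as $\nu\to0$ with $a,b$ fixed. All values of $r$ in a block can still be scaled by a common factor. The proofs of Lemma 3 and Proposition 2(a) therefore apply, with $\nu$ small in the constructions. Lemmas 2, 4 and 5 follow as before.

For any set $\boldsymbol S$ of block vertices, $\boldsymbol F=\{L\}\cup\boldsymbol S$ is a front door set. Indeed, $L$ blocks the only path from $X$ to $Y$, $X$ is isolated in $G_{\underline X}$, and $Y$ is isolated in $G_{\underline F}$. Given $X$, the blocks and $L$ are independent, so

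$$1/\sigma_{xx\cdot f}=1/\sigma_{xx\cdot l}+R(\boldsymbol S),\qquad\sigma_{yy\cdot xf}=\omega.$$

By (2), $v_F(\boldsymbol F)=v_F(\{L\})+\omega R(\boldsymbol S)$. The first term is positive and does not depend on the blocks, and $R$ can be scaled up arbitrarily. Hence $\Gamma=\max\{1,\gamma\}$, as in Lemma 1. The proofs in Sections 3.2 and 3.3 now apply unchanged. Q.E.D.

## 5 NUMERICAL EXAMPLE

Take $k=2$ in Proposition 1. The response has two prognostic factors $U_1,U_2$, and each factor has two proxies. The set $\boldsymbol S_0$ contains all four proxies. Each rival contains one factor and one proxy of the other factor. If a factor costs three times as much to measure as a proxy, the five designs have equal cost.

Table 2 gives exact values of $R$, computed from (4).

Table 2: Values of $R$ for five designs

| $(p_0,p_a,p_b)$ in forks 1; 2 | $\boldsymbol S_0$ | $\{A_1,U_2\}$ | $\{B_1,U_2\}$ | $\{U_1,A_2\}$ | $\{U_1,B_2\}$ |
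|---|---|---|---|---|---|
| (1,2,2); (1,1,18) | 1/4 | 1/3 | 1/3 | 1/2 | 1/19 |
| (1,9,9); (1,9,9) | 2/19 | 1/10 | 1/10 | 1/10 | 1/10 |

In the first row, $\boldsymbol S_0$ beats three rivals. By symmetry, it can beat any three. In the second row, it loses narrowly to all four. Proposition 1 shows that it never beats all four, so the diagram alone excludes this design.

## 6 CONCLUSION

A path diagram can exclude an estimator that no single rival dominates. For Gaussian linear models and explicit lists, recognizing all such estimators is ∀ℝ-complete, and the cost of discarding one cannot be approximated within any finite factor in polynomial time unless P = NP. Both statements hold on fully observed trees and for each of the three identifiability criteria. Rules of the kind introduced by Kuroki and Cai can therefore be extended beyond pairs, but they cannot be made both complete and efficient unless P = NP.

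Our reductions use a growing number of listed rivals. They do not settle the complexity for a fixed number of rivals, or for a list defined only by a bound on the number of covariates.
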